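# Stability Margins of State-Dependent Riccati Feedback for Matched Nonlinearities: Exact and Offline–Online Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** The State-Dependent Riccati Equation (SDRE) and its offline–online approximation adapt the gain of the Linear Quadratic Regulator (LQR) to the nonlinearity of the plant. We ask how large a nonlinearity these laws are guaranteed to tolerate. We consider matched nonlinearities with a constant input matrix, measure them in the units set by the cost, and take the worst case over plants of dimension $d$. In these units the LQR has margin $1$. We show that the frozen closed-loop matrix of the offline–online law has margin exactly $2$. No Taylor truncation of higher order has a dimension-free frozen margin, and for single-input plants its margin has exact order $d^{-1/2}$. For global stability of the nonlinear closed loop, the exact SDRE and all its truncations of positive order have margin of exact order $1/d$. In particular, for large $d$ there are two-input plants on which a smooth nonlinearity with Lipschitz constant $O(1/d)$ gives the SDRE closed loop a periodic orbit, while the LQR is globally exponentially stabilizing.

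## 1 Introduction

Optimal feedback laws for nonlinear systems are determined by a Hamilton–Jacobi–Bellman equation, which is out of reach in high dimension. The SDRE method avoids it by writing the drift as $A(x)x$ and solving, at each state, the algebraic Riccati equation of the frozen matrix $A(x)$. The resulting law is locally stabilizing [3]. To lower its cost, the authors of [4] expand the Riccati solution in powers of the nonlinearity. In [1], the first-order expansion is organized as an *offline–online* method, which needs one Lyapunov equation per state. Expansions of first and second order are applied to flow control in [9, 10], and the experiments of [10] show a larger region of attraction than that of the LQR.

In [15], Saluzzi compares the offline–online method with the exact SDRE computed by Newton–Kleinman iterations. He reports that the former loses stability when the nonlinearity grows. He also proposes a criterion for its frozen closed-loop matrix to be Hurwitz, which depends on the spectral abscissa and the eigenvector condition number of the LQR closed loop.

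This raises a question. *How much nonlinearity is each of these laws guaranteed to tolerate, independently of conditioning, and can it be less than what the uncorrected LQR tolerates?*

For the LQR, such guarantees are classical [14], while Doyle [7] showed that they do not extend to the LQG regulator. It is also well known that pointwise Hurwitz matrices do not imply stability [12, 18], and that scheduled gains can fail for this reason [17]. In [5], sufficient conditions for SDRE stability are given in terms of decay rates, transient bounds and the rate of variation of the coefficients. Plant-dependent frequency-domain bounds on Riccati perturbations appear in [13]. To our knowledge, the worst-case margins of the SDRE and of its truncations have not been determined.

### 1.1 Contributions and Outline

We answer the question for matched nonlinearities. These include all nonlinearities when the plant is fully actuated and the state weight is positive definite. The *frozen margin* concerns the Hurwitz property of the closed-loop matrix, and the *nonlinear margin* concerns global exponential stability. Both are worst-case quantities over plants of dimension $d$.

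| Feedback | Frozen margin | Nonlinear margin |
|---|---|---|
| LQR (classical) | $1$ | $1$ |
| Offline–online | $2$ | between $1/(2d)$ and $10/d$ |
| Truncation of order $k\ge2$ | $O_k(d^{-1/2})$, sharp for one input | between $1/(9d)$ and $10/d$ |
| Exact SDRE | $\infty$ (by construction) | between $1/(2d)$ and $10/d$ |

The upper bounds that depend on $d$ hold for large $d$. The examples of order $1/d$ can be built with the standard mean-value semilinear form.

The proofs use three known ideas: Kalman's return difference identity [11], the estimation of impulse responses through Hankel operators [8], and rotating coefficients as in [12]. The mechanism behind the examples is the sensitivity of spectral factorization in the supremum norm, studied in [2, 6].

Section 2 defines the feedback laws and their margins. Section 3 proves the stability guarantees. Section 4 constructs the examples and treats higher-order truncations. Section 5 lists what remains open.

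## 2 The Control Problem and its Stability Margins

We consider the system and cost
$$
\dot y=A(y)y+Bu,\qquad J=\int_0^\infty |Hy|^2+|u|^2\,dt,
$$
with $B\in\mathbb R^{d\times m}$ and $H\in\mathbb R^{p\times d}$. Thus $Q=H^\top H$, and a control weight $R$ is absorbed by replacing $B$ with $BR^{-1/2}$. The semilinear form is assumed to be *matched*:
$$
A(x)=A_0+B\,\Gamma(x)H, \tag{1}
$$
with $\Gamma:\mathbb R^d\to\mathbb R^{m\times p}$ locally Lipschitz. The size of the nonlinearity is the spectral norm $\|\Gamma(x)\|$. It is unchanged by linear changes of state coordinates and by rescaling time.

The triple $(A_0,B,H)$ is called *admissible* if $(A_0,B)$ is stabilizable and $(A_0,H)$ is detectable. Feedback is applied in continuous time.

### 2.1 A Hierarchy of Riccati Feedback Laws

Fix an admissible triple. For every matrix $\Gamma$, the triple $(A_0+B\Gamma H,B,H)$ is again admissible, since $B\Gamma H$ is both a state feedback and an output injection. Hence
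$$
(A_0+B\Gamma H)^\top P+P(A_0+B\Gamma H)-PBB^\top P+H^\top H=0 \tag{2}
$$
has a unique stabilizing solution $P(\Gamma)\succeq0$. It is real analytic in $\Gamma$ by the implicit function theorem. Write $P(t\Gamma)=\sum_j t^jP_j(\Gamma)$ for small $t$, and set
$$
P^{(k)}(\Gamma)=\sum_{j=0}^kP_j(\Gamma)\quad(k<\infty),\qquad P^{(\infty)}(\Gamma)=P(\Gamma).
$$
The feedback of order $k$ is $u=-B^\top P^{(k)}(\Gamma(y))y$. Its closed loop is
$$
\dot y=C^{(k)}(\Gamma(y))\,y,\qquad C^{(k)}(\Gamma)=A_0+B\Gamma H-BB^\top P^{(k)}(\Gamma). \tag{3}
$$

Order $0$ is the LQR, with gain $K=B^\top P_0$ and Hurwitz matrix $C_0=A_0-BK$. Order $\infty$ is the exact SDRE. Order $1$ is the offline–online law of [1, 15], because differentiating (2) gives
$$
C_0^\top P_1+P_1C_0+P_0\tilde A+\tilde A^\top P_0=0,\qquad \tilde A=B\Gamma H .
$$

**Definition 2.1.** The *frozen margin* $\rho_k(d)$ is the supremum of all $\varepsilon$ such that $C^{(k)}(\Gamma)$ is Hurwitz for every admissible triple of dimension $d$ and every matrix $\Gamma$ with $\|\Gamma\|\le\varepsilon$. Restricting to $m=1$ defines $\rho_k^{\rm si}(d)$.

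**Definition 2.2.** The *nonlinear margin* $\nu_k(d)$ is the supremum of all $\varepsilon$ such that (3) is globally exponentially stable for every admissible triple of dimension $d$ and every $\Gamma(\cdot)$ with $\sup_x\|\Gamma(x)\|\le\varepsilon$.

Constant functions $\Gamma$ are allowed, so $\nu_k\le\rho_k\le\rho_k^{\rm si}$. Any example can be padded with stable, uncontrolled and unobserved states. Hence all margins are nonincreasing in $d$.

We use the following standard criterion. Suppose that $\Gamma(\cdot)$ is bounded, so that $|\dot y|\le c|y|$, and that for $q=1$ or $q=2$ all solutions satisfy
$$
\int_0^\infty|y|^q\,dt\le c\,|y(0)|^q . \tag{4}
$$
Then (3) is globally exponentially stable. Indeed, $I(t)=\int_t^\infty|y|^q$ satisfies $I\le -c\dot I$ and $|y(t)|^q\le c'I(t)$.

### 2.2 The Return Difference

For $1\le k\le\infty$, write $C^{(k)}=C_0-BL^{(k)}$, where $L^{(k)}=B^\top(P^{(k)}-P_0)-\Gamma H$. Define
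$$
Z(s)=(sI-C_0)^{-1}B,\qquad M=I-KZ,\qquad N=HZ,\qquad \Phi^{(k)}=I+L^{(k)}Z ,
$$
and abbreviate $\Phi=\Phi^{(\infty)}$. Then
$$
\det(sI-C^{(k)})=\det(sI-C_0)\,\det\Phi^{(k)}(s). \tag{5}
$$
A proper rational function is called *stable* if it has no poles in $\operatorname{Re}s\ge0$. Both $\Phi$ and $\Phi^{-1}$ are stable. A star denotes the conjugate transpose.

**Lemma 2.3.** *On the imaginary axis,*
$$
M^*M+N^*N=I,\qquad \Phi^*\Phi=N^*N+(M-\Gamma N)^*(M-\Gamma N). \tag{6}
$$

*Proof.* Put $F=B^\top P(\Gamma)-\Gamma H$. By (2), for all complex vectors $x,u$,
$$
2\operatorname{Re}\,x^*P(\Gamma)(A_0x+Bu)+|Hx|^2+|u-\Gamma Hx|^2=|u+Fx|^2 .
$$
Take $x=Z(i\omega)v$ and $u=M(i\omega)v$. Then $A_0x+Bu=i\omega x$, so the first term vanishes. Moreover $u+Fx=\Phi(i\omega)v$. This proves the second identity, and the first is the case $\Gamma=0$. ∎

For finite $k$ we have $\Phi^{(k)}=I+T_1+\dots+T_k$. Here $T_j=L_jZ$, with $L_1=B^\top P_1-\Gamma H$ and $L_j=B^\top P_j$ for $j\ge2$. Comparing degrees in $\Gamma$ in (6) gives
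$$
T_j+T_j^*+\sum_{l=1}^{j-1}T_l^*T_{j-l}=\Psi_j, \tag{7}
$$
where
$$
\Psi_1=-M^*\Gamma N-N^*\Gamma^\top M,\qquad \Psi_2=N^*\Gamma^\top\Gamma N,\qquad \Psi_j=0\quad(j\ge3).
$$
Since $2|Mv||Nv|\le|Mv|^2+|Nv|^2=|v|^2$,
$$
\|\Psi_1\|_\infty\le\|\Gamma\|,\qquad \|\Psi_2\|_\infty\le\|\Gamma\|^2, \tag{8}
$$
where $\|\cdot\|_\infty$ is the supremum norm on the imaginary axis.

## 3 Guaranteed Margins

### 3.1 The Frozen Margin of the Offline–Online Approach

The first-order correction doubles the frozen margin. The statement on order zero below is classical and is included for comparison.

**Theorem 3.1.** *For every $d\ge1$, we have $\nu_0(d)=\rho_0(d)=1$ and $\rho_1(d)=2$.*

*Proof.* Let $k=0$ and $\sup\|\Gamma\|\le\varepsilon<1$. Along solutions,
$$
\frac{d}{dt}\,y^\top P_0y=-|Hy|^2-|Ky|^2+2(Ky)^\top\Gamma Hy\le-(1-\varepsilon^2)|Hy|^2 .
$$
Thus $\|Hy\|_{L^2}\le c|y(0)|$. Since $\dot y=C_0y+B\Gamma Hy$ with $C_0$ Hurwitz, (4) holds with $q=2$. The scalar triple $(0,1,1)$ has $C^{(0)}=\Gamma-1$, so the constant $1$ is sharp.

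Let $k=1$ and $\|\Gamma\|<2$. By (7) and (8), on the imaginary axis,
$$
\operatorname{Re}\,v^*\Phi^{(1)}v\ge\bigl(1-\tfrac12\|\Gamma\|\bigr)|v|^2 .
$$
The left side is bounded and harmonic in the right half-plane, so the inequality holds for all $\operatorname{Re}s\ge0$. By (5), $C^{(1)}$ is Hurwitz.

For the scalar triple $(1,1,1)$ we have $C^{(\infty)}=-\sqrt{(1+\Gamma)^2+1}$. Hence $C^{(1)}=-(2+\Gamma)/\sqrt2$, which vanishes at $\Gamma=-2$. ∎

**Example 3.2 (Zeldovich equation).** In the fully controlled and observed test of [15], $\tilde A(x)=\mu\operatorname{diag}(x_i-x_i^2)$. With uniform quadrature weights and control penalty $\tilde\gamma$, we get $\Gamma=\sqrt{\tilde\gamma}\,\tilde A$. The offline–online matrix is therefore Hurwitz whenever
$$
\mu\max_i|x_i-x_i^2|<2/\sqrt{\tilde\gamma},
$$
for every mesh and every diffusion coefficient.

**Remark 3.3.** The criterion in [15, Proposition 4.1] also addresses unmatched perturbations, but it needs a further condition-number factor when $C_0$ is not normal. For instance, it is satisfied by
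$$
B=0,\qquad A_0=\begin{pmatrix}-1&5\\0&-2\end{pmatrix},\qquad \tilde A=\begin{pmatrix}0&0\\1/2&0\end{pmatrix},
$$
although $\det(A_0+\tilde A)<0$. We do not use that criterion.

### 3.2 Stability of the Nonlinear Closed Loop

Along a trajectory, the gain $L^{(k)}(\Gamma(y(t)))$ may vary arbitrarily fast. We therefore need one bound on the impulse responses that is valid for all these gains at once.

A bounded matrix function $F$ on the imaginary axis acts on $L^2(\mathbb R)$ as a Fourier multiplier. Its *Hankel seminorm* $\|F\|_{\mathsf H}$ is the norm of the part that maps $L^2(-\infty,0)$ to $L^2(0,\infty)$. Clearly $\|F\|_{\mathsf H}\le\|F\|_\infty$. If $F$ is stable, then $F^*$ preserves $L^2(-\infty,0)$, and therefore
$$
\|F^*\|_{\mathsf H}=0,\qquad \|F^*G\|_{\mathsf H}\le\|F\|_\infty\|G\|_{\mathsf H}. \tag{9}
$$

The next lemma is a pointwise form of the classical $L^1$ bound in terms of Hankel singular values [8]. What matters here is that the weight does not depend on $L$.

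**Lemma 3.4.** *Let $C\in\mathbb R^{d\times d}$ be Hurwitz. There is a function $w\ge0$ with $\int_0^\infty w=2d$ such that, for all real matrices $L,B$ and $T(s)=L(sI-C)^{-1}B$,*
$$
\|Le^{Ct}B\|\le\|T\|_{\mathsf H}\,w(t),\qquad t\ge0 .
$$
*In particular, $\|T\|_\infty\le2d\,\|T\|_{\mathsf H}$.*

*Proof.* By the Cayley–Hamilton theorem, the entries of $e^{Ct}$ solve the scalar differential equation defined by the characteristic polynomial of $C$. Let $\phi_1,\dots,\phi_d$ be a real basis of its solution space, orthonormal in $L^2(0,\infty)$.

For real unit vectors $a,b$, the identity $e^{C(t+t')}=e^{Ct}e^{Ct'}$ gives
$$
a^\top Le^{C(t+t')}Bb=\sum_{j,l}c_{jl}\,\phi_j(t)\phi_l(t').
$$
The norm of the matrix $(c_{jl})$ equals that of the integral operator with this kernel, which is at most $\|T\|_{\mathsf H}$. Setting both variables equal to $t/2$ proves the claim with $w(t)=\sum_j\phi_j(t/2)^2$. ∎

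**Theorem 3.5.** *For every $d\ge1$,*
$$
\nu_1(d)\ge\frac1{2d},\qquad \nu_\infty(d)\ge\frac1{2d},\qquad \nu_k(d)\ge\frac1{9d}\quad(2\le k<\infty).
$$

*Proof.* Let $\sup\|\Gamma(x)\|\le\varepsilon$, and put $h=\sup_{\|\Gamma\|\le\varepsilon}\|\Phi^{(k)}-I\|_{\mathsf H}$. We first show that $2dh<1$ implies stability.

Along a solution set $v(t)=-L^{(k)}(\Gamma(y(t)))y(t)$, so that $\dot y=C_0y+Bv$. Variation of constants and Lemma 3.4 give
$$
|v(t)|\le c\,\|e^{C_0t}\|\,|y(0)|+h\int_0^tw(t-t')|v(t')|\,dt'.
$$
Integrating over $[0,t_1]$ yields $(1-2dh)\|v\|_{L^1(0,t_1)}\le c'|y(0)|$ for every $t_1$. Hence (4) holds with $q=1$. It remains to estimate $h$.

*Order $1$.* By (7)–(9), $\|T_1\|_{\mathsf H}=\|\Psi_1\|_{\mathsf H}\le\varepsilon$.

*Order $\infty$.* By (6), the singular values of $\Phi(i\omega)$ lie between the extreme singular values of
$$
\begin{pmatrix}I&0\\-\Gamma&I\end{pmatrix}.
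$$
A singular value decomposition of $\Gamma$ shows that these are $\lambda^{-1}$ and $\lambda$, where $\lambda-\lambda^{-1}=\|\Gamma\|$. Since $\Phi^{-1}$ is stable, (9) gives
$$
\|\Phi-I\|_{\mathsf H}=\|\Phi-(\Phi^{-1})^*\|_{\mathsf H}\le\|\Phi-(\Phi^{-1})^*\|_\infty\le\lambda-\lambda^{-1}\le\varepsilon .
$$

*Finite order $k\ge2$.* By (7), (9) and Lemma 3.4,
$$
\|T_j\|_{\mathsf H}\le\|\Psi_j\|_\infty+2d\sum_{l=1}^{j-1}\|T_l\|_{\mathsf H}\|T_{j-l}\|_{\mathsf H}.
$$
Thus $b_k=2d\sum_{j=1}^k\|T_j\|_{\mathsf H}$ satisfies $b_0=0$ and $b_k\le2d(\varepsilon+\varepsilon^2)+b_{k-1}^2$. For $\varepsilon\le1/(9d)$, the first term is at most $20/81<1/4$. Induction gives $b_k\le1/2$, so $2dh\le1/2$. ∎

## 4 Loss of Stability in High Dimension

By (6), a small $\Gamma$ changes the modulus of $\Phi$ only slightly. We now show that it can change the phase by an amount of order $d\|\Gamma\|$, and that this can destroy stability.

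### 4.1 Single-Input Plants

Let $\psi(\omega)$ be a real, even, bounded rational function of degree at most $2q$ that vanishes at infinity. Partial fractions give a unique real, stable, strictly proper function $\psi^+$, of degree at most $q$, with $\psi(\omega)=2\operatorname{Re}\psi^+(i\omega)$. By (9), and by Lemma 3.4 applied to a minimal realization of $\psi^+$,
$$
\|\psi^+\|_\infty\le2q\,\|\psi\|_\infty . \tag{10}
$$

The conjugate function formula reads
$$
\psi^+(i)=\frac{\psi(1)}2+\frac i\pi\int_0^\infty\frac{\psi(\omega)-\psi(1)}{\omega^2-1}\,d\omega .
$$
Substitute $\sigma=\omega^2-1$ and write $\psi[\sigma]=\psi(\sqrt{1+\sigma})$. Discarding the range $\sigma>1$ and replacing $(1+\sigma)^{-1/2}$ by $1$ on $(-1,1)$ each cost $O(\|\psi\|_\infty)$. Hence, with an absolute implied constant,
$$
\psi^+(i)=\frac{i}{2\pi}\int_0^1\frac{\psi[\sigma]-\psi[-\sigma]}{\sigma}\,d\sigma+O(\|\psi\|_\infty). \tag{11}
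$$

Now let $m=1$, fix $\Gamma$ with $\|\Gamma\|=1$, and let $\Phi_\gamma^{(k)}$ denote the function $\Phi^{(k)}$ associated with $\gamma\Gamma$, $\gamma\in\mathbb R$. On the imaginary axis put $\xi=\operatorname{Re}(\overline M\,\Gamma N)$ and $\eta=|\Gamma N|^2$.

**Lemma 4.1.** *For $|\gamma|<1$ and $\operatorname{Re}s\ge0$,*
$$
\Phi_\gamma(s)=\exp\sum_{j\ge1}\gamma^j\ell_j(s),\qquad |\ell_j(s)|\le4d,\qquad |\operatorname{Re}\ell_1(s)|\le1, \tag{12}
$$
*where $\ell_j=\psi_j^+$ and $\psi_j$ is a universal polynomial in $\xi,\eta$. In particular, $\psi_1=-2\xi$ and $\psi_2=\eta-2\xi^2$.*

*Proof.* By (6), we have $\xi^2\le\eta\le1$ and
$$
|\Phi_\gamma|^2=1-2\gamma\xi+\gamma^2\eta=|1-\gamma z|^2,\qquad z=\xi+i\sqrt{\eta-\xi^2}.
$$
Therefore $\log|\Phi_\gamma|^2=\sum_j\gamma^j\psi_j$, with $\psi_j=-\frac2j\operatorname{Re}z^j$ and $|\psi_j|\le2/j$.

The function $\psi_j$ is a polynomial of degree at most $j$ in $\xi,\eta$, with no constant term. Both $\xi$ and $\eta$ have denominator $|\det(i\omega I-C_0)|^2$, so $\psi_j$ has degree at most $2jd$ in $\omega$. The bounds in (12) follow from (10) and the maximum principle.

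Both sides of the identity in (12) are bounded and analytic in the right half-plane, with bounded reciprocals. They have the same modulus on the axis and tend to $1$ at infinity. Hence they coincide. ∎

For finite $k$, $\Phi^{(k)}_\gamma$ is the Taylor polynomial of (12) in $\gamma$. We write $e_k(z)=\sum_{j=0}^kz^j/j!$ and $e_\infty=\exp$.

Our plants are minimal realizations of scalar, strictly proper functions $G$ without imaginary poles. Such realizations are admissible and satisfy $N=GM$. With $\Gamma=1$, (6) gives
$$
\xi=\frac{\operatorname{Re}G}{1+|G|^2},\qquad \eta=\frac{|G|^2}{1+|G|^2}. \tag{13}
$$
They are built from the odd function
$$
r_n(\sigma)=\sum_{j=1}^n\frac{2\delta_j\sigma}{\delta_j^2+\sigma^2},\qquad \delta_j=e^{-10j}.
$$
For $\sigma>0$, its $j$-th term is $\operatorname{sech}(\log\sigma+10j)$. Among the points $-10j$, the $(l+1)$-th nearest to $\log\sigma$ is at distance at least $5l$. Consequently,
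$$
0<r_n(\sigma)\le1+2\sum_{l\ge1}e^{-5l}<1.02\quad(\sigma>0),\qquad \int_0^1r_n\,\frac{d\sigma}{\sigma}=\pi n+O(1). \tag{14}
$$

### 4.2 Periodic Orbits Created by the Riccati Correction

The following result shows that the order $1/d$ in Theorem 3.5 cannot be improved, even when the Riccati equation is solved exactly.

**Theorem 4.2.** *There are absolute constants $d_0,c_0$ such that the following holds for every $d\ge d_0$ and every $1\le k\le\infty$.*

1. *$\nu_k(d)\le10/d$.*
2. *There are an admissible triple of dimension $d$ with $m=p=2$ and a map $g\in C_c^\infty(\mathbb R^2\setminus\{0\};\mathbb R^2)$ with $\sup\|Dg\|\le c_0/d$ such that, for*
$$
f(x)=A_0x+Bg(Hx),\qquad A(x)=\int_0^1Df(\theta x)\,d\theta,
$$
*the closed loop of order $k$ has a nonconstant periodic solution, whereas the LQR closed loop is globally exponentially stable.*

*Proof.* **Step 1: a plant with a sensitive phase.** Let $n=\lfloor d/8\rfloor$, and let $(\hat A_0,\hat B,\hat H)$ be a minimal realization of
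$$
G(s)=r_n(-1-s^2).
$$
Its dimension is at most $4n$, and $G(i\omega)=r_n(\sigma)$. Throughout the proof, $\Phi_\gamma^{(k)}$ and $N$ refer to this single-input plant.

By (13), $\psi_1=-2r_n/(1+r_n^2)$. By (11) and (14), for large $n$,
$$
\ell_1(i)=-i\tau_n+O(1),\qquad \tau_n=\frac2\pi\int_0^1\frac{r_n}{1+r_n^2}\,\frac{d\sigma}\sigma\ge0.98\,n .
$$
Since $|\ell_j|\le16n$, it follows that
$$
\exp\sum_{j\ge1}(t/\tau_n)^j\ell_j(i)\longrightarrow e^{-it}
$$
uniformly for complex $|t|\le2$. Put $\gamma_n=1.2/\tau_n$, so that $\gamma_n\le10/d$ for large $d$. Cauchy's estimates give
$$
\Phi^{(k)}_{\pm\gamma_n}(i)-e_k(\mp1.2\,i)\longrightarrow0\qquad\text{uniformly in }1\le k\le\infty .
$$

**Step 2: a right angle.** Define
$$
\Delta(\gamma,\omega)=\operatorname{Re}\Bigl(\Phi^{(k)}_\gamma(i\omega)\,\overline{\Phi^{(k)}_{-\gamma}(i\omega)}\Bigr).
$$
By Step 1, $\Delta(\gamma_n,1)-\operatorname{Re}\bigl(e_k(1.2\,i)^2\bigr)\to0$ uniformly in $k$.

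For $k=1$ we have $\operatorname{Re}\bigl(e_1(1.2\,i)^2\bigr)=-0.44$. For $k\ge2$, the alternating series bounds give $0.28\le\operatorname{Re}e_k(1.2\,i)\le0.37$ and $\operatorname{Im}e_k(1.2\,i)\ge0.91$, so the value is below $-0.44$. Hence $\Delta(\gamma_n,1)<0$ for all $k$, once $n$ exceeds an absolute constant.

Fix $k$. By continuity, choose $\omega>0$, $\omega\ne1$, with $\Delta(\gamma_n,\omega)<0$. Then $N(i\omega)\neq0$ by (13) and (14). Since $\Delta(0,\omega)=1$, there is $\gamma\in(0,\gamma_n)$ with $\Delta(\gamma,\omega)=0$.

The two numbers $\Phi_{\pm\gamma}^{(k)}(i\omega)$ are thus orthogonal as vectors of the plane. We can therefore choose $\vartheta_0\in\mathbb R$ so that $\lambda=e^{-i\vartheta_0}/N(i\omega)$ satisfies
$$
\operatorname{Re}\bigl(\lambda\Phi^{(k)}_\gamma(i\omega)\bigr)=0,\qquad \operatorname{Im}\bigl(\lambda\Phi^{(k)}_{-\gamma}(i\omega)\bigr)=0. \tag{15}
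$$

**Step 3: a rotating solution.** Let $(A_0,B,H)$ be the direct sum of two copies of the plant. Identify its state with the complex vector $z=y^1+iy^2$, and its input and output spaces with $\mathbb C$. For $\vartheta\in\mathbb R$, consider the real-linear map
$$
\Gamma_\vartheta\,a=\gamma e^{2i\vartheta}\,\overline a,\qquad a\in\mathbb C,
$$
which has norm $\gamma$.

Multiplying state, input and output by $e^{-i\vartheta}$ is an orthogonal change of coordinates. It preserves the triple and turns $\Gamma_\vartheta$ into $\operatorname{diag}(\gamma,-\gamma)$. In these coordinates (2) decouples, and so do its Taylor coefficients. If $\hat L_{\pm}$ denote the gains $L^{(k)}(\pm\gamma)$ of one copy, then
$$
e^{-i\vartheta}L^{(k)}(\Gamma_\vartheta)z=\operatorname{Re}\bigl(e^{-i\vartheta}\hat L_+z\bigr)+i\operatorname{Im}\bigl(e^{-i\vartheta}\hat L_-z\bigr). \tag{16}
$$

Let $\hat C_0$ be the LQR closed-loop matrix of one copy, and set
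$$
v(t)=\frac{e^{i\omega t}}{N(i\omega)},\qquad z(t)=(i\omega I-\hat C_0)^{-1}\hat B\,v(t),\qquad \vartheta(t)=\omega t+\vartheta_0 .
$$
Then $\dot z=\hat C_0z+\hat Bv$, $\hat Hz=e^{i\omega t}$ and $e^{-i\vartheta}v=\lambda$. By (16) and (15),
$$
e^{-i\vartheta}\bigl(v+L^{(k)}(\Gamma_\vartheta)z\bigr)
=\operatorname{Re}\bigl(\lambda\Phi^{(k)}_\gamma(i\omega)\bigr)+i\operatorname{Im}\bigl(\lambda\Phi^{(k)}_{-\gamma}(i\omega)\bigr)=0 .
$$
Therefore $\dot z=C^{(k)}(\Gamma_{\vartheta(t)})z$. It follows that $z$ is a nonconstant periodic solution of (3) for every $\Gamma(\cdot)$ such that
$$
\Gamma(x)\,a=\gamma e^{2i\vartheta_0}\zeta^2\,\overline a\qquad\text{whenever }\zeta=Hx\text{ has modulus }1. \tag{17}
$$

**Step 4: the nonlinearity.** For the first assertion, take $\chi\in C_c^\infty(0,\infty)$ with $0\le\chi\le1$ and $\chi(1)=1$, and set
$$
\Gamma(x)a=\gamma e^{2i\vartheta_0}\chi(|\zeta|)\,(\zeta/|\zeta|)^2\,\overline a .
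$$
This function is smooth, satisfies (17), and has norm at most $\gamma\le10/d$.

For the second assertion, fix once and for all a real $\chi\in C_c^\infty(0,\infty)$ with $\chi(1)=1$ and $\int_0^1\chi=-1$. Put
$$
g(\zeta)=\gamma e^{2i\vartheta_0}\chi(|\zeta|)\,\zeta .
$$
Then $\sup\|Dg\|\le c_0/d$ with $c_0$ absolute, and (1) holds with $\Gamma(x)=\int_0^1Dg(\theta Hx)\,d\theta$. For $|\zeta|=1$,
$$
Dg(\theta\zeta)[\zeta]=\gamma e^{2i\vartheta_0}(\theta\chi(\theta))'\,\zeta,\qquad
Dg(\theta\zeta)[i\zeta]=\gamma e^{2i\vartheta_0}\chi(\theta)\,i\zeta .
$$
Integrating in $\theta$, we find that $\Gamma(x)$ maps $\zeta$ to $\gamma e^{2i\vartheta_0}\zeta$ and $i\zeta$ to $-\gamma e^{2i\vartheta_0}i\zeta$. This is (17).

In both cases we pad the state to dimension $d$. If $d_0>c_0$, the LQR is globally exponentially stabilizing by Theorem 3.1. ∎

For $k=1$ and $k=\infty$, every frozen closed-loop matrix in this example is Hurwitz. Monitoring eigenvalues along the trajectory would not detect the failure.

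### 4.3 Truncations of Higher Order

The frozen margin is $1$ at order zero, $2$ at order one and infinite for the exact SDRE. One might expect it to increase with the order. In fact, order one is the last finite order with a dimension-free margin.

We use Schur's theorem [16] that $e_k$ is irreducible over $\mathbb Q$ for every finite $k\ge1$. It implies that $e_k$ has no purely imaginary root. Such a root would be shared by $e_k(z)$ and $e_k(-z)$, which are irreducible and not proportional.

For real $a,b$, define
$$
p_k(a,b)=\sum_{j+2l\le k}\frac{(ia)^j(ib)^l}{j!\,l!}.
$$
This is the Taylor polynomial of order $k$ of $t\mapsto\exp(iat+ibt^2)$, evaluated at $t=1$.

**Lemma 4.3.** *For $2\le k<\infty$, there is a compact rectangle $\mathcal R\subset\{b>0\}$ on whose boundary $p_k$ has no zeros and has nonzero winding number.*

*Proof.* Let $q=\lfloor k/2\rfloor$. Then $p_k(a,b)=\Pi_a(ib)$, where
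$$
\Pi_a(z)=\sum_{l=0}^qe_{k-2l}(ia)\frac{z^l}{l!}.
$$
The leading coefficient is $1/q!$ or $(1+ia)/q!$, so it never vanishes. The polynomial $\Pi_0=e_q$ has no imaginary roots, and its roots sum to $-q$. Hence it has $n_-\ge1$ roots in the open left half-plane.

As $a\to\infty$,
$$
(ia)^{-k}\,\Pi_a(a^2z)\longrightarrow\sum_{l=0}^q\frac{(-z)^l}{l!\,(k-2l)!}.
$$
The $q$ roots of the limit are the numbers $1/(4x^2)$, where $x$ ranges over the positive zeros of the $k$-th Hermite polynomial. So for some $a_*>0$, all roots of $\Pi_{a_*}$ lie in the open right half-plane.

Follow the argument of $p_k$ around $[0,a_*]\times[-b_*,b_*]$ as $b_*\to\infty$. On the horizontal sides the leading term of $\Pi_a$ dominates, and the two contributions cancel in the limit. On a vertical side traversed upwards, each left root contributes $\pi$ and each right root $-\pi$. Thus the winding number is $-n_-\ne0$ for large $b_*$.

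Since $p_k(a,0)=e_k(ia)\neq0$, we may remove a thin strip around $b=0$. One of the two remaining rectangles has nonzero winding number. If it lies in $\{b<0\}$, we reflect it through the origin, using $p_k(-a,-b)=\overline{p_k(a,b)}$. ∎

**Theorem 4.4.** *For every $2\le k<\infty$, there are constants $c_k,c_k'>0$ such that, for all sufficiently large $d$,*
$$
\frac{c_k}{\sqrt d}\le\rho_k^{\rm si}(d)\le\frac{c_k'}{\sqrt d}.
$$
*In particular, $1/(9d)\le\rho_k(d)\le c_k'/\sqrt d$.*

*Proof.* **Lower bound.** Let $|\gamma|\le\delta/\sqrt d$ with $\delta\le1/2$, let $\operatorname{Re}s\ge0$, and put $z_j=\gamma^j\ell_j(s)$. By Lemma 4.1, $|\operatorname{Re}z_1|\le\delta$ and $|z_j|\le4\delta^2\le1$ for $j\ge2$.

The difference $\Phi_\gamma^{(k)}(s)-e_k(z_1)$ is a fixed polynomial in $z_1,\dots,z_k$. Each of its monomials contains some $z_j$ with $j\ge2$ and at most $k-2$ factors $z_1$. Hence
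$$
|\Phi_\gamma^{(k)}(s)-e_k(z_1)|=O_k\bigl(\delta^2(1+|z_1|)^{k-2}\bigr).
$$
Since $e_k$ has no imaginary roots, there is $\theta_k>0$ with $|e_k(z)|\ge\theta_k(1+|z|)^k$ on the strip $|\operatorname{Re}z|\le\theta_k$. For $\delta$ small in terms of $k$, we conclude that $\Phi_\gamma^{(k)}(s)\ne0$. By (5), $C^{(k)}$ is Hurwitz.

**Upper bound.** Let $n=\lfloor(d-2)/4\rfloor$. For real $\kappa$, consider
$$
G_\kappa(s)=\kappa\,r_n(-1-s^2)+\frac{2s}{1-s^2}\Bigl(1+\tfrac12r_n(-1-s^2)\Bigr),
$$
which has degree at most $4n+2$. On the imaginary axis, $\operatorname{Re}G_\kappa=\kappa r_n$ and $|G_\kappa|^2=\kappa^2r_n^2+U$, where
$$
U=\Bigl(1-\frac{\sigma^2}{(2+\sigma)^2}\Bigr)\Bigl(1+\frac{r_n(\sigma)}2\Bigr)^2 .
$$
By (13), uniformly in $\omega$ and $n$,
$$
\psi_1=-\kappa\,\frac{2r_n}{1+U}+O(|\kappa|^3),\qquad \psi_2=\frac U{1+U}+O(\kappa^2).
$$
The remainders are rational of degree $O(n)$, so (10) applies to them.

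We apply (11) to the main terms. For $\psi=2r_n/(1+U)$ and $0<\sigma<1$, the difference $\psi[\sigma]-\psi[-\sigma]$ lies between two positive absolute multiples of $r_n(\sigma)$. The same holds for $\psi=U/(1+U)$, up to an error $O(\sigma^2)$, because $t^2/(1+t^2)$ has a positive derivative on $[0.49,1.51]$. By (14), there are positive numbers $\alpha_n,\beta_n$ of exact order $n$, independent of $\kappa$, such that
$$
\ell_1(i)=-i\kappa\alpha_n+O(|\kappa|+n|\kappa|^3),\qquad \ell_2(i)=i\beta_n+O(1+n\kappa^2).
$$

For $(a,b)$ in the rectangle $\mathcal R$ of Lemma 4.3, choose
$$
\gamma=\sqrt{b/\beta_n},\qquad \kappa=-a/(\gamma\alpha_n).
$$
Both are $O_k(n^{-1/2})$. Uniformly on $\mathcal R$, we have $\gamma\ell_1(i)\to ia$ and $\gamma^2\ell_2(i)\to ib$. By (12), also $\gamma^j\ell_j(i)\to0$ for $j\ge3$. Thus $\Phi^{(k)}_\gamma(i)\to p_k(a,b)$ uniformly on $\mathcal R$.

For fixed $n$, the number $\Phi^{(k)}_\gamma(i)$ depends continuously on $(a,b)$, by (10) and (13). For large $n$ it therefore has nonzero winding number on $\partial\mathcal R$, and so it vanishes at some point of $\mathcal R$. At that point, (5) shows that $i$ is an eigenvalue of $C^{(k)}(\gamma)$, with $\gamma=O_k(d^{-1/2})$.

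The last assertion follows from $\nu_k\le\rho_k\le\rho_k^{\rm si}$ and Theorem 3.5. ∎

## 5 Conclusions

For matched nonlinearities, one online Lyapunov solve exactly doubles the range in which the frozen closed loop is guaranteed to be Hurwitz. Any further finite number of Taylor terms loses the dimension-free guarantee. For the nonlinear dynamics, every law of positive order, including the exact SDRE, lowers the guaranteed margin from $1$ to order $1/d$. Solving the Riccati equations more accurately cannot remove this loss.

These are worst-case statements. The poles of our examples cluster exponentially near the imaginary axis, and structured plants may have much larger margins. We have not determined the best constant in the $1/d$ law, or the order of the nonlinear margin for single-input plants. For several inputs and finite $k\ge2$, the order of the frozen margin remains open between $1/d$ and $d^{-1/2}$. Our guarantees do not cover unmatched nonlinearities or sampled implementations.
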